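# On Short Proofs for Semiparametric Exponential Family Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of both main theorems of Yang, Ning and Liu on semiparametric exponential family graphical models: the convergence rates of multi-stage convex relaxation, and the validity of the composite pairwise score test. For estimation, one inequality gives both a cone condition and a scalar recursion for the error. No set of weakly penalized coordinates is tracked, and the iterates are never localized. For testing, the information identity reduces the analysis of the Dantzig selector to one line. Besides three elementary lemmas, which we prove, the only substantial tools are Bernstein's inequality and Lyapunov's central limit theorem. No assumption is strengthened, all constants in the rates improve, and one eigenvalue assumption becomes unnecessary when the dimension diverges.

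## 1 Introduction

Let $X=(X_1,\dots,X_d)^T$ follow a pairwise graphical model in which each node has an unknown base measure. Yang, Ning and Liu (2015), henceforth YNL, estimate and test the edge parameters of this model through a loss that does not involve the base measures. They prove two main results. Their Theorem 4.4 bounds the error of every iterate of a reweighted $\ell_1$ algorithm. Their Theorem 4.7 shows that a studentized score for a single edge is asymptotically normal. The proofs rest on fifteen lemmas. We prove both theorems from three, by changing the argument in two places.

First, in the estimation problem some null coordinates may receive small penalty weights. The usual proof collects them in a set, bounds its size by induction, and works with a cone around this changing set. We instead bound the loss of weight at each coordinate by the previous error at that coordinate. The Cauchy–Schwarz inequality then gives
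$$R(\delta)+0.87\lambda\|\delta_{S^c}\|_1\le\big(T+\|\delta'\|_2/c_2\big)\|\delta\|_2 .$$
Here $\delta$ and $\delta'$ are consecutive errors, $S$ is the true support, $R$ is the Taylor remainder of the loss, and $T$ is the target rate. The second term on the left places every iterate in one fixed cone, and the first gives the contraction. Curvature is needed only for the population Hessian at the true parameter.

Second, in the testing problem each summand of the loss is a negative conditional log-likelihood. The expected Hessian therefore dominates the covariance of the projected score, which is already assumed nondegenerate. This removes the second sparse eigenvalue analysis of YNL. We also treat the variance estimator by moment bounds, without concentration for third-order $U$-statistics.

### 1.1 Related Works

The pairwise loss goes back to Kalbfleisch (1978) and Liang and Qin (2000), and was studied in high dimensions by Ning, Zhao and Liu (2017). The test is a decorrelated score test in the sense of Ning and Liu (2017). Our decomposition of its error follows YNL. The cone argument for the Dantzig selector is that of Candès and Tao (2007), and the projection of a $U$-statistic is due to Hoeffding (1948).

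The algorithm comes from Zou and Li (2008) and Zhang (2010). Huang and Zhang (2012) treat general convex losses, using invertibility factors and penalties with a Lipschitz derivative. The contraction proofs closest to ours are those of Zhang (2010), YNL, Fan et al. (2018), and Pan, Sun and Zhou (2021, Proposition 2.2). All four track an enlarged support. The last three also confine the iterates to a ball on which curvature is available. Our proof has neither step. The upper bound on the weights in (A.4) is taken from these works, and our change is to pair it with a lower bound of the same form. In a similar spirit, Loh and Wainwright (2015) absorb the concavity of the penalty into an $\ell_2$ term when studying stationary points.

Two further devices are borrowed. Lemma A.3 is Maurey's sampling argument, as used by Oliveira (2013, Lemma 5.1) and Lecué and Mendelson (2017, Lemma 2.7). We sample only the coordinates outside the support, as do Rudelson and Zhou (2013). Inequality (A.7) is the self-concordance bound of Bach (2010), in the rational form used by Abeille, Faury and Calauzènes (2021). Both are proved below.

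### 1.2 Notation

We write $[d]=\{1,\dots,d\}$ and $v^{\otimes2}=vv^T$. The vector $v_S$ keeps the coordinates of $v$ in $S$, and is padded with zeros when needed. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The data $X^{(1)},\dots,X^{(n)}$ are i.i.d. copies of $X$, and $X'$ is an independent copy of $X$. For a symmetric kernel $f=f(X,X')$, put
$$U_nf=\binom n2^{-1}\sum_{i<i'}f(X^{(i)},X^{(i')}),\qquad \bar f_i=\frac1{n-1}\sum_{i'\ne i}f(X^{(i)},X^{(i')}).$$
Limits are taken as $n\to\infty$. The model and $d\ge2$ may vary with $n$. The constants $\kappa_m,\kappa_h,\rho_*,\nu_*,c_\Sigma,C$ below do not, and neither do those hidden in $\lesssim$ and $\asymp$.

### 1.3 Paper Organization

We recall the model in §2 and the procedures in §3. The assumptions and theorems are in §4, numbered as in YNL, and §5 concludes. Appendix A proves the theorems, Appendix B proves the three lemmas, and Appendix C treats the test when $d$ stays bounded.

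## 2 Semiparametric Exponential Family Graphical Models

With respect to a product measure, $X$ has density
$$p(x)\propto\exp\Big[\sum_{j<k}\beta^*_{jk}x_jx_k+\sum_{j}f_j(x_j)\Big],\tag{2.1}$$
where the functions $f_j$ are unknown. Set $\beta^*_{kj}=\beta^*_{jk}$ and $\beta_j^*=(\beta^*_{jk})_{k\ne j}$. Let $S_j$ be the support of $\beta_j^*$, and let $s=\max_j|S_j|\ge1$. We call $(j,k)$ a *null pair* if $j\neq k$ and $\beta^*_{jk}=0$.

## 3 Graph Estimation and Uncertainty Assessment

All procedures in this section are those of YNL.

### 3.1 The Loss Function

Let $\phi(t)=\log(1+e^{-t})$, so that
$$|\phi'|\le1,\qquad|\phi'''|\le\phi''\le1.\tag{3.1}$$
With $Z^j=(X_j-X_j')(X_{\setminus j}-X'_{\setminus j})$, the loss at node $j$, its gradient kernel and its expected Hessian are
$$L_j(\beta)=U_n\phi(\beta^TZ^j),\qquad h^j(\beta)=\phi'(\beta^TZ^j)Z^j,\qquad H^j=\mathbb E\nabla^2L_j(\beta_j^*).$$

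### 3.2 Multi-stage Convex Relaxation

The penalty $p_\lambda$ is concave and nondecreasing on $[0,\infty)$, with $p_\lambda(0)=0$. Its right derivative satisfies
$$p'_\lambda(0)=\lambda,\qquad p'_\lambda(u)\ge0.91\lambda\quad\text{for }0\le u\le c_2\lambda.\tag{3.2}$$
We put $p'_\lambda(u)=\lambda$ for $u<0$. Thus $p'_\lambda$ is nonincreasing on $\mathbb R$, with values in $[0,\lambda]$.

Starting from $\lambda^{(0)}_{ja}=\lambda$, stage $\ell\ge1$ chooses any minimizer $\widehat\beta_j^{(\ell)}$ of
$$F_{j,\ell}(\beta)=L_j(\beta)+\sum_{a\ne j}\lambda_{ja}^{(\ell-1)}|\beta_a|,$$
and sets $\lambda^{(\ell)}_{ja}=p'_\lambda(|\widehat\beta^{(\ell)}_{ja}|)$. The output $\widehat\beta_j$ may be any iterate or a limit of iterates.

### 3.3 The Composite Pairwise Score Test

Fix $j\ne k$ and let $N=[d]\setminus\{j,k\}$. Vectors attached to node $j$ are written with coordinate $k$ first, followed by the coordinates in $N$. Put $\widehat\beta_j'=(0,\widehat\beta_{jN})$ and $w^*_{j,k}=(H^j_{NN})^{-1}H^j_{Nk}$, and choose
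$$\widehat w_{j,k}\in\operatorname{argmin}\Big\{\|w\|_1:\ \big\|\big[\nabla^2L_j(\widehat\beta'_j)\,(1,-w)\big]_N\big\|_\infty\le\lambda_D\Big\}.\tag{3.3}$$
Exchanging $j$ and $k$ defines $\widehat\beta'_k$, $w^*_{k,j}$ and $\widehat w_{k,j}$.

Consider the three-block vector
$$\big(h^j_k(\beta_j)+h^k_j(\beta_k),\ h^j_N(\beta_j),\ h^k_N(\beta_k)\big)\in\mathbb R^{2d-3}.$$
Call it $h^*$ at $(\beta_j^*,\beta_k^*)$ and $\widehat h$ at $(\widehat\beta'_j,\widehat\beta'_k)$. Let $\omega=(1,-w^*_{j,k},-w^*_{k,j})$ and $\widehat\omega=(1,-\widehat w_{j,k},-\widehat w_{k,j})$. The true score, the score statistic and the variance estimator are
$$S^*_{jk}=\omega^TU_nh^*,\qquad\widehat S_{jk}=\widehat\omega^TU_n\widehat h,\qquad\widehat\sigma_{jk}^2=\widehat\omega^T\widehat\Sigma^\circ\widehat\omega,\quad\text{where }\widehat\Sigma=\frac1n\sum_{i=1}^n\Big(\overline{\widehat h}_i\Big)^{\otimes2}.$$
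The superscript $\circ$ sets the $(2,3)$ and $(3,2)$ blocks to zero, since the formula of YNL omits them.

## 4 Theoretical Properties

We state the estimation theorem first and the testing theorem second.

### 4.1 Theoretical Results for Parameter Estimation

**Assumption 4.1.** For every $j$, $|\mathbb EX_j|\le\kappa_m$, and the second derivative of $u\mapsto\log\mathbb Ee^{uX_j}$ is at most $\kappa_h$ on $[-1,1]$.

By Taylor's formula,
$$\mathbb Ee^{|X_j|}\le\kappa:=2e^{\kappa_m+\kappa_h/2}.\tag{4.1}$$
In particular, each fixed moment of each $Z^j_a$ is bounded in terms of $\kappa$.

**Definition 4.2.** Let $\rho_{j-}(m)$ and $\rho_{j+}(m)$ be the minimum and maximum of $v^TH^jv$ over unit vectors with at most $m$ nonzero entries.

**Assumption 4.3.** There are $\rho_*>0$ and an integer $k^*\ge2s$ with $k^*(\log^9d/n)^{1/2}\to0$ such that, for every $j$,
$$\rho_{j-}(2s+2k^*)\ge\rho_*,\qquad\rho_{j+}(k^*)\le(1+0.2k^*/s)\,\rho_{j-}(2s+2k^*).$$

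**Theorem 4.4** (Rates of convergence). Suppose that Assumptions 4.1 and 4.3 hold. There is $K=K(\kappa_m,\kappa_h)$ such that, for all large $n$, $\max_j\|\nabla L_j(\beta_j^*)\|_\infty\le K\sqrt{\log d/n}$ on an event $\Omega$ of probability at least $1-(2d)^{-1}$.

Let $\lambda=C\sqrt{\log d/n}$ with $C\ge25K$, and let (3.2) hold with $c_2\ge24/\rho_*$. Define
$$q=\frac3{c_2\rho_*},\qquad T_j=\|\nabla_{S_j}L_j(\beta_j^*)\|_2+\Big[\sum_{a\in S_j}p'_\lambda(|\beta^*_{ja}|-c_2\lambda)^2\Big]^{1/2}.$$
Then, for all large $n$, on $\Omega$ every stage has a minimizer, and for all $j\in[d]$ and $\ell\ge1$,
$$\|\widehat\beta_j^{(\ell)}-\beta_j^*\|_2\le4\rho_*^{-1}T_j+1.04\,c_2\sqrt s\,\lambda q^\ell,\tag{4.2}$$
$$\|\widehat\beta_j^{(\ell)}-\beta_j^*\|_1\le9\rho_*^{-1}\sqrt s\,T_j+2.5\,c_2s\lambda q^\ell.\tag{4.3}$$

This contains Theorem 4.4 of YNL. Their four coefficients are $22\varrho$, $2.2c_2$, $32\varrho$ and $3.2c_2$, where $\varrho=c_2/(c_2\rho_*-11)>\rho_*^{-1}$. Their contraction factor is $11/(c_2\rho_*)>q$, and their probability is $1-d^{-1}$. They set $p'_\lambda=1$ on the negative axis, which only enlarges $T_j$ once $\lambda\le1$. Their proof also requires $n$ to be large (see their Lemma C.3), and their $K$ also depends on $\kappa_m$ and $\kappa_h$.

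### 4.2 Theoretical Results for the Score Test

For a pair $(j,k)$, let $\psi(X)=\mathbb E[h^*\mid X]$ and $\Sigma^{jk}=\mathbb E\,\psi(X)^{\otimes2}$.

**Assumption 4.5.** For some $c_\Sigma>0$, $\Sigma^{jk}\succeq c_\Sigma I$ for all $j\ne k$.

**Assumption 4.6.** Each $H^j$ is invertible, and $\|w^*_{j,k}\|_0\le s_0-1$ and $\|w^*_{j,k}\|_1\le w_0$ for all $j\ne k$. With $W=1+w_0$, we have $\lambda_D\asymp Ws\lambda\log^2d$ and
$$W^2s\lambda\log^2d\to0,\qquad Ws_0\lambda_D\to0,\qquad\sqrt n\,(s+s_0)\lambda\lambda_D\to0.\tag{4.4}$$
Finally, either $d\to\infty$, or $\min_j\rho_{j-}(s_0)\ge\nu_*$ for some $\nu_*>0$.

In place of the last sentence, YNL assume
$$0<\nu_*\le\rho_{j-}(s_0+k_0)<\rho_{j+}(k_0)\le(1+0.5k_0/s_0)\nu_*$$
for some $k_0\ge s_0$ with $k_0(\log^9d/n)^{1/2}\to0$. Their assumption implies ours.

**Theorem 4.7.** Suppose that Assumptions 4.1, 4.3, 4.5 and 4.6 hold, and tune the estimator as in Theorem 4.4. Then
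$$\max_{(j,k)\text{ null}}\sqrt n\,|\widehat S_{jk}-S^*_{jk}|=o_{\mathbb P}(1).$$
Moreover, along any sequence of null pairs, $\sqrt n\,\widehat S_{jk}/(2\widehat\sigma_{jk})$ converges in distribution to $N(0,1)$.

**Remark 4.8.** The statistic $\widehat S_{jk}$ is computed at $\beta_{jk}=0$, so the expansion concerns null pairs. YNL make this restriction explicit in their proof rather than in their statement.

## 5 Conclusion

Both theorems of YNL can be proved without enlarged supports, restricted correlation coefficients, empirical sparse eigenvalues or localization. The orders of the rates are unchanged. The argument also shows that the iterates exist, explains why the variance formula may omit its cross blocks, and needs no bound on $\log n/\log d$.

## A Proof of the Main Results

We use three lemmas, which are proved in §B. Write $\widehat H^j=\nabla^2L_j(\beta_j^*)$ and $B=36\log^2(nd)$.

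**Lemma A.1** (Score identities). We have $\mathbb E[h^j(\beta_j^*)\mid X_{\setminus j},X'_{\setminus j}]=0$ and $\mathbb E\,h^j(\beta_j^*)^{\otimes2}=H^j$.

**Lemma A.2** (Concentration). Under Assumptions 4.1 and 4.3, $Bs\sqrt{\log d/n}\to0$. Moreover, there is $K=K(\kappa)\ge1$ such that, for large $n$, the following event $\Omega$ has probability at least $1-(2d)^{-1}$. For all $j$:

1. $\|Z^j\|_\infty\le B$ at every pair of observations;
2. $\|\nabla L_j(\beta_j^*)\|_\infty$ and $\|\widehat H^j-H^j\|_\infty$ are at most $K\sqrt{\log d/n}$;
3. $\max_aU_n(Z^j_a)^4\le K$.

**Lemma A.3** (Curvature). Under Assumption 4.3, for every $j$ and every $v$,
$$v^TH^jv\ge\rho_*\Big(\|v\|_2^2-\frac{\|v_{S_j^c}\|_1^2}{10s}\Big).$$

### A.1 Proof of Theorem 4.4

We work on $\Omega$, with $n$ so large that $Bs\lambda\le\rho_*/30$. Fix $j$, drop it from the notation, and put $g=\nabla L(\beta^*)$. Both $\|g\|_\infty$ and $\|\widehat H-H\|_\infty$ are at most $0.04\lambda$.

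Define $r_1=1.04\sqrt s\,\lambda$ and $r_{\ell+1}=T+qr_\ell$. Since $T\le r_1$ and $q\le1/8$,
$$r_\ell\le\tfrac87T+q^{\ell-1}r_1,\qquad r_\ell\le\tfrac87r_1\le1.2\sqrt s\,\lambda.\tag{A.1}$$
We show by induction on $\ell$ that every $\delta$ with $F_\ell(\beta^*+\delta)\le F_\ell(\beta^*)$ satisfies
$$\|\delta\|_1\le2.4\sqrt s\,\|\delta\|_2,\qquad\|\delta\|_2\le3r_\ell/\rho_*.\tag{A.2}$$
This suffices. The sublevel set is then compact, so $F_\ell$ has minimizers and all of them obey (A.2). Substituting (A.1) and $3/\rho_*=c_2q$ gives (4.2) and (4.3).

**Step (i): The basic inequality.** Let $R(\delta)=L(\beta^*+\delta)-L(\beta^*)-g^T\delta$, which is nonnegative by convexity. Write $\lambda_a=\lambda_a^{(\ell-1)}$. The inequality $F_\ell(\beta^*+\delta)\le F_\ell(\beta^*)$ gives
$$R(\delta)\le\sum_{a\in S}(|g_a|+\lambda_a)|\delta_a|+\sum_{a\notin S}(0.04\lambda-\lambda_a)|\delta_a|.\tag{A.3}$$
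For $\ell\ge2$, let $\delta'=\widehat\beta^{(\ell-1)}-\beta^*$. Then
$$\lambda_a\le p'_\lambda(|\beta_a^*|-c_2\lambda)+\frac{|\delta'_a|}{c_2}\quad(a\in S),\qquad\lambda_a\ge0.91\lambda-\frac{|\delta'_a|}{c_2}\quad(a\notin S).\tag{A.4}$$
If $|\delta'_a|\le c_2\lambda$, these follow from the monotonicity of $p'_\lambda$ and (3.2). Otherwise they follow from $0\le\lambda_a\le\lambda$.

Insert (A.4) into (A.3) and apply Cauchy–Schwarz. By induction, $T+\|\delta'\|_2/c_2\le T+qr_{\ell-1}=r_\ell$. Hence
$$R(\delta)+0.87\lambda\|\delta_{S^c}\|_1\le r_\ell\|\delta\|_2.\tag{A.5}$$
For $\ell=1$, all weights equal $\lambda$, and (A.5) follows directly from (A.3).

By (A.5) and (A.1), $\|\delta_{S^c}\|_1\le1.4\sqrt s\,\|\delta\|_2$. This proves the first half of (A.2). With Lemma A.3 it also gives
$$\delta^TH\delta\ge0.8\rho_*\|\delta\|_2^2.\tag{A.6}$$

**Step (ii): The contraction.** By (3.1), $\log\phi''$ is 1-Lipschitz. Put $x=B\|\delta\|_1$. For $0\le t\le1$, it follows that $\nabla^2L(\beta^*+t\delta)\succeq e^{-tx}\widehat H\succeq(1-t)^x\widehat H$. Taylor's formula now gives, for $\delta$ of any size,
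$$R(\delta)\ge\delta^T\widehat H\delta\int_0^1(1-t)^{1+x}\,dt=\frac{\delta^T\widehat H\delta}{2+B\|\delta\|_1}.\tag{A.7}$$
Combine (A.5)–(A.7), and then use $\|\delta\|_1\le2.4\sqrt s\|\delta\|_2$, $r_\ell\le1.2\sqrt s\lambda$ and $B\ge1$:
$$0.8\rho_*\|\delta\|_2^2\le(2+B\|\delta\|_1)\,r_\ell\|\delta\|_2+0.04\lambda\|\delta\|_1^2\le2r_\ell\|\delta\|_2+4Bs\lambda\|\delta\|_2^2.$$
Since $Bs\lambda\le\rho_*/30$, we get $\frac23\rho_*\|\delta\|_2^2\le2r_\ell\|\delta\|_2$. This is the second half of (A.2). □

### A.2 Proof of Theorem 4.7

By passing to subsequences, we may assume that $d\to\infty$ or that $d$ is constant. The second case is treated in §C. Here $d\to\infty$, so $\mathbb P(\Omega)\to1$. Pathwise bounds below hold on $\Omega$, expectations are unconditional, and no implicit constant depends on the null pair $(j,k)$.

**Step (i): The Dantzig selector.** Consider node $j$ and drop its index. Put
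$$\delta=\widehat\beta'_j-\beta_j^*,\qquad u=(1,-w^*_{j,k}),\qquad\widehat u=(1,-\widehat w_{j,k}),\qquad v=\widehat u-u.$$
Both $\delta$ and $v$ are supported on $N$. By (A.1) and (A.2), $\|\delta\|_1\le9s\lambda/\rho_*$. Since $|\phi'''|\le1$, and $U_n|Z_aZ_bZ_c|\le K$ by Hölder's inequality,
$$\eta:=\max_{0\le t\le1}\|\nabla^2L(\beta^*+t\delta)-H\|_\infty\le K\|\delta\|_1+\|\widehat H-H\|_\infty\lesssim s\lambda.\tag{A.8}$$
Thus $W\eta\le\lambda_D$ for large $n$. As $(Hu)_N=0$, the vector $w^*_{j,k}$ is feasible in (3.3), and so $\|\widehat u\|_1\le\|u\|_1\le W$.

Let $J$ be the support of $u$. The inequality $\|\widehat u\|_1\le\|u\|_1$ implies $\|v_{J^c}\|_1\le\|v_J\|_1$, and hence $\|v\|_1^2\le4s_0\|v\|_2^2$. Also,
$$\|(Hv)_N\|_\infty=\|(H\widehat u)_N\|_\infty\le\lambda_D+W\eta\le2\lambda_D.$$
By Lemma A.1 and Jensen's inequality,
$$H_{NN}=\mathbb E\,h^j_N(\beta_j^*)^{\otimes2}\succeq\mathbb E\big(\mathbb E[h^j_N(\beta_j^*)\mid X]\big)^{\otimes2}\succeq c_\Sigma I,$$
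because the last expectation is a diagonal block of $\Sigma^{jk}$. Therefore
$$\frac{c_\Sigma}{4s_0}\|v\|_1^2\le v^THv\le2\lambda_D\|v\|_1,\qquad\text{so}\qquad\|v\|_1\le\frac{8s_0\lambda_D}{c_\Sigma}.$$

**Step (ii): The expansion.** The contribution of node $j$ to $\widehat S_{jk}-S^*_{jk}$ is
$$\widehat u^T\nabla L(\beta^*+\delta)-u^T\nabla L(\beta^*)=\int_0^1\widehat u^T\nabla^2L(\beta^*+t\delta)\,\delta\,dt+v^T\nabla L(\beta^*).$$
By (3.3) and (A.8), its absolute value is at most
$$(\lambda_D+2\eta\|\widehat u\|_1)\|\delta\|_1+\|v\|_1\|\nabla L(\beta^*)\|_\infty\lesssim(s+s_0)\lambda\lambda_D=o(n^{-1/2}).$$
The same holds for node $k$. The event $\Omega$ serves all null pairs at once, so the first assertion follows.

**Step (iii): Normality.** Write $\Sigma=\Sigma^{jk}$ and $\sigma^2=\omega^T\Sigma\omega\ge c_\Sigma$. The kernel $f=\omega^Th^*$ is centered by Lemma A.1, and $\mathbb Ef^4\lesssim W^4$ by Minkowski's inequality.

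The kernel $f_2=f-\omega^T\psi(X)-\omega^T\psi(X')$ has mean zero given either argument. Its values at distinct pairs are thus uncorrelated, and $\mathbb E(U_nf_2)^2\lesssim W^2/n^2$. Hence
$$\frac{\sqrt n}{2\sigma}S^*_{jk}=\frac1{\sigma\sqrt n}\sum_{i=1}^n\omega^T\psi(X^{(i)})+O_{\mathbb P}(W/\sqrt n).$$
By (4.4), $W^2/\sqrt n\to0$. The remainder therefore vanishes, and so does the fourth-moment Lyapunov ratio, which is $O(W^4/n)$. The left side converges in distribution to $N(0,1)$.

**Step (iv): The variance.** We first check that $\Sigma=\Sigma^\circ$. For $a,b\in N$, the $(a,b)$ entry of its $(2,3)$ block is
$$\mathbb E\big[h^j_a(X^{(1)},X^{(2)})\,h^k_b(X^{(1)},X^{(3)})\big],$$
with both kernels at the true parameters. Since $\beta^*_{kj}=0$ and $b\ne j$, the second factor does not involve coordinate $j$ of any observation. Given all other coordinates, the first factor has mean zero by Lemma A.1. So the entry vanishes.

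Next, let $\widetilde\Sigma$ be $\widehat\Sigma$ with $h^*$ in place of $\widehat h$. By (3.1), every coordinate $f$ of $h^*$ or $\widehat h$ has $U_nf^2\lesssim1$. Every coordinate $f$ of $\widehat h-h^*$ has $U_nf^2\lesssim(s\lambda)^2$, because $\phi'$ is 1-Lipschitz and $U_n[Z_a^2(\delta^TZ)^2]\le K\|\delta\|_1^2$. Jensen's inequality gives $n^{-1}\sum_i\bar f_i^2\le U_nf^2$, so Cauchy–Schwarz yields
$$\|\widehat\Sigma\|_\infty\lesssim1,\qquad\|\widehat\Sigma-\widetilde\Sigma\|_\infty\lesssim s\lambda.$$

Given $X^{(i)}$, the vector $\overline{h^*}_i$ is an average of $n-1$ i.i.d. terms with mean $\psi(X^{(i)})$. Each coordinate of $\overline{h^*}_i-\psi(X^{(i)})$ therefore has second moment $O(1/n)$. Each entry of $n^{-1}\sum_i\psi(X^{(i)})^{\otimes2}$ has variance $O(1/n)$. By Cauchy–Schwarz again,
$$\max_{a,b}\mathbb E|\widetilde\Sigma_{ab}-\Sigma_{ab}|\lesssim n^{-1/2}.$$
Since $\omega$ is deterministic, no union bound over entries is needed. Using $\sigma^2=\omega^T\Sigma^\circ\omega$, we obtain
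$$\begin{aligned}|\widehat\sigma_{jk}^2-\sigma^2|&\le(\|\widehat\omega\|_1+\|\omega\|_1)\|\widehat\omega-\omega\|_1\|\widehat\Sigma\|_\infty+\|\omega\|_1^2\|\widehat\Sigma-\widetilde\Sigma\|_\infty+\sum_{a,b}|\omega_a\omega_b|\,|\widetilde\Sigma_{ab}-\Sigma_{ab}|\\&=O_{\mathbb P}\big(Ws_0\lambda_D+W^2s\lambda+W^2/\sqrt n\big)=o_{\mathbb P}(1).\end{aligned}$$
As $\sigma^2\ge c_\Sigma$, Slutsky's theorem completes the proof. □

## B Proof of the Auxiliary Results

### B.1 Proof of Lemma A.1

Condition on $X_{\setminus j}$, on $X'_{\setminus j}$, and on the unordered pair $\{X_j,X'_j\}$. Then $Z^j=\pm z$ for a fixed vector $z$, and the case $z=0$ is trivial. By (2.1), the odds of $z$ against $-z$ are $e^t$, where $t=\beta_j^{*T}z$.

Put $\pi=e^t/(1+e^t)$. Then $h^j(\beta_j^*)$ equals $-(1-\pi)z$ with probability $\pi$, and $\pi z$ with probability $1-\pi$. Its conditional mean is zero. Its conditional second moment is $\pi(1-\pi)zz^T=\phi''(\pm t)zz^T$, which is the Hessian kernel. Both identities follow by averaging. □

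### B.2 Proof of Lemma A.2

Let $\tau=\log(nd)$. If $d\ge n^{1/4}$, then $\tau\le5\log d$. Otherwise $s<n^{1/4}$ and $\tau\le2\log n$. Using Assumption 4.3 in the first case, we get
$$s\tau^{9/2}/\sqrt n\to0,\tag{B.1}$$
which implies the first claim.

By (4.1), $\mathbb P(\|X\|_\infty>3\tau)\le\kappa d(nd)^{-3}$. So item 1 fails with probability at most $\kappa(nd)^{-2}$, which is below $(4d)^{-1}$ for large $n$.

Items 2 and 3 concern at most $d^3$ kernels $f$, of the three forms
$$\phi'(\beta_j^{*T}Z^j)Z^j_a,\qquad\phi''(\beta_j^{*T}Z^j)Z^j_aZ^j_b,\qquad(Z^j_a)^4.$$
All satisfy $\mathbb Ef^2\le V$ for some $V=V(\kappa)$, and those of the first form are centered by Lemma A.1. Let $\tilde f=f\,1\{\|Z^j\|_\infty\le B\}$. Under item 1, $U_nf=U_n\tilde f$. By Cauchy–Schwarz, $|\mathbb Ef-\mathbb E\tilde f|\le(2V\kappa)^{1/2}n^{-3/2}$.

We use Bernstein's inequality, which extends to $U$-statistics by the averaging argument of Hoeffding (1963, §5). If $|\tilde f|\le M$, $\mathbb E\tilde f^2\le V$ and $m=\lfloor n/2\rfloor$, then for $x>0$,
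$$\mathbb P\Big(|U_n\tilde f-\mathbb E\tilde f|>\sqrt{2Vx/m}+2Mx/m\Big)\le2e^{-x}.$$
Take $x=7\log d$. The total failure probability is at most $2d^{-4}\le(4d)^{-1}$. For the first two forms, $M=B^2$, and (B.1) gives $Mx/m=o(\sqrt{\log d/n})$. For the third form, $M=B^4$, and (B.1) gives $Mx/m=o(1)$. Items 2 and 3 follow, with $K$ depending only on $V$. □

### B.3 Proof of Lemma A.3

Let $S=S_j$, $\rho=\rho_{j-}(2s+2k^*)$, $\theta=0.2k^*/s$ and $m=2k^*+1$. The quadratic form $Q(v)=v^TH^jv/\rho-\|v\|_2^2$ is nonnegative on $(s+m)$-sparse vectors. It is at most $\theta$ at each coordinate vector $e_a$.

Put $y=v_{S^c}$, which we may assume is nonzero. Draw $Y_1,\dots,Y_m$ independently, each equal to $\|y\|_1\operatorname{sign}(y_a)e_a$ with probability $|y_a|/\|y\|_1$. The vector $v_S+m^{-1}\sum_iY_i$ is $(s+m)$-sparse and has mean $v$. Taking the expectation of $Q$ at this vector gives
$$0\le Q(v)+\frac{\mathbb EQ(Y_1)-Q(y)}m\le Q(v)+\frac{\theta\|y\|_1^2-Q(y)}m.$$
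The special case $v=y$ reads $Q(y)\ge-\theta\|y\|_1^2/(m-1)$. Substituting this back gives
$$Q(v)\ge-\frac{\theta\|y\|_1^2}{m-1}=-\frac{\|y\|_1^2}{10s}.$$
Finally, $v^TH^jv/\rho_*\ge v^TH^jv/\rho$, because $H^j\succeq0$. □

## C The Score Test in Bounded Dimension

When $d$ is constant, $\mathbb P(\Omega)$ need not tend to one. We show that the bounds used in §A.2 still hold with $O_{\mathbb P}$ in place of $\lesssim$.

Here $\lambda\asymp n^{-1/2}$. By Chebyshev's inequality, $g=\nabla L(\beta^*)$ and $\widehat H-H$ are $O_{\mathbb P}(\lambda)$, and $U_nZ_a^4=O_{\mathbb P}(1)$. By §B.2, item 1 of Lemma A.2 holds with probability tending to one.

For every $k\ne j$, the vector $u=(1,-w^*_{j,k})$ is $s_0$-sparse, so $1/(H^{-1})_{kk}=u^THu\ge\nu_*$. Hence $\operatorname{tr}H^{-1}\le d/\nu_*$ and $H\succeq(\nu_*/d)I$.

If $F_\ell(\beta^*+\delta)\le F_\ell(\beta^*)$, then $R(\delta)\le(\|g\|_\infty+\lambda)\|\delta\|_1$. By (A.7),
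$$\delta^T\widehat H\delta\le(\|g\|_\infty+\lambda)\big(2\|\delta\|_1+B\|\delta\|_1^2\big).$$
Since $B\lambda\to0$, the iterates exist with probability tending to one, and their errors are $O_{\mathbb P}(\lambda)$ uniformly in $\ell$. As in (A.8), $\eta=O_{\mathbb P}(\lambda)$ for each null pair.

Consequently, with probability tending to one, the $NN$ block of $\nabla^2L(\widehat\beta'_j)$ has a bounded inverse. Then (3.3) is feasible, and
$$\|v\|_1=O_{\mathbb P}(\lambda_D+W\lambda)=O_{\mathbb P}(\lambda_D),\qquad\|\widehat u\|_1=O_{\mathbb P}(W).$$
These bounds are all that Steps (ii)–(iv) of §A.2 require. There are finitely many pairs, so Theorem 4.7 follows. □
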